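\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\bm{A}} \newcommand{\mB}{\bm{B}} \newcommand{\mC}{\bm{C}}
\newcommand{\mE}{\bm{E}} \newcommand{\mG}{\bm{G}} \newcommand{\mI}{\bm{I}}
\newcommand{\mO}{\bm{O}} \newcommand{\mP}{\bm{P}} \newcommand{\mQ}{\bm{Q}}
\newcommand{\mR}{\bm{R}} \newcommand{\mU}{\bm{U}} \newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}} \newcommand{\mX}{\bm{X}} \newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}} \newcommand{\mDel}{\bm{\Delta}}
\newcommand{\mGam}{\bm{\Gamma}}
\newcommand{\va}{\bm{a}} \newcommand{\vb}{\bm{b}}
\newcommand{\rW}{\mathrm{W}} \newcommand{\rV}{\mathrm{V}}
\newcommand{\calC}{\mathcal{C}} \newcommand{\calO}{\mathcal{O}}
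\newcommand{\calP}{\mathcal{P}} \newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ \ }

\begin{document}

\title{A Short Convergence Proof for Learning\\
Orthonormal Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian gradient descent is a natural way to train networks whose weight
matrices must stay orthonormal. For deep linear networks with one unconstrained
layer, Qin, Tan and Zhu obtained a local linear convergence rate. Their argument
aligns every layer with a teacher network and then verifies a Riemannian
regularity condition. This letter gives a short and self-contained proof. We
measure the distance to the set of all exact solutions, so that one rotation of
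the output space replaces the alignments, and we bound all second-order errors
by one induction over the layers. The proof covers a larger initialization
region and larger learning rates, and it lowers the iteration bound from
quadratic to linear in the depth. We also state three premises on which the
original argument relies, and show that the theorem fails without any one of
them.
\end{abstract}

\section{Introduction}

Orthonormal weight matrices preserve the norm of the signal that passes through
them. They are used both to initialize deep networks \cite{saxe} and to make
them more robust \cite{cisse}. Their effect on training is most easily studied
in linear networks, where the problem is already nonconvex and where
unconstrained gradient descent has convergence guarantees \cite{arora}.

Two kinds of orthonormal linear networks have been analyzed. When every layer is
square and orthogonal, Ablin \cite{ablin} showed that Riemannian gradient
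descent (RGD) reduces to RGD on a single layer. Qin, Tan and Zhu \cite{QTZ}
considered orthonormal deep linear neural networks (ODLNNs) in which the first
layer is free and the others may be rectangular. Their main theorem gives local
linear convergence for losses with the restricted correlated gradient (RCG)
property of \cite{han}. The same scheme of proof was later applied to tensor
factorizations \cite{QWZ24,QWZ25}.

That scheme has several parts. A subspace perturbation bound from \cite{han} is
applied to each of $N-1$ partial products, where $N$ is the depth, and the
results are converted into bounds on individual layers. A regularity condition
is then derived from separate estimates of the curvature of the constraint and
of the higher-order terms in the product of the layers. The proof of the latter
estimate is omitted in \cite{QTZ}.

\head{Our contribution}
We prove the theorem from two elementary observations.
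\begin{itemize}
\item Every network can be turned into an exact solution by rotating its last
layer and refitting its first (Lemma~\ref{lem:rot}). The layers in between do
not move, so they need no alignment and no estimate.
\item The errors due to curvature and to the product are the two increments in
$\frac12(s+\delta)^2=\frac12s^2+s\delta+\frac12\delta^2$. One induction
therefore bounds both, and the product is never expanded (Lemma~\ref{lem:ind}).
\end{itemize}
Expanding one square then gives Theorem~\ref{thm:main}. It contains
\cite[Theorem 1]{QTZ} (Corollary~\ref{cor:qtz}), and it improves the squared
initialization radius and the rate by a factor of order $N$ each. The proofs use
nothing beyond the singular value decomposition (SVD).

The theorem of \cite{QTZ} has to be read together with three premises that are
used in that paper but are absent from the statement itself. We list them before
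Corollary~\ref{cor:qtz}. Section~\ref{sec:ex}, which is not needed for the
proof, shows that the statement is false if any of them is dropped.

\head{Notation:}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius
norm, $\langle\mA,\mB\rangle=\tr(\mA^\top\mB)$ and $[K]=\{1,\dots,K\}$. An empty
product of matrices is the identity.

\section{Riemannian Gradient Descent for Orthonormal Deep Linear Networks}

\head{Problem statement}
Let $N\ge2$. A \emph{network} is a tuple $\rW=\{\mW_i\}_{i\in[N]}$ with
$\mW_i\in\R^{d_i\times d_{i-1}}$ and $\mW_i^\top\mW_i=\mI$ for $i\ge2$. Its
\emph{output} on the inputs $\mX\in\R^{d_0\times n}$ is
$\mY=\mW_N\cdots\mW_1\mX$. Given labels $\mY^\star$ and a differentiable loss
$L(\cdot)=L(\cdot\,;\mY^\star)$, the task is to minimize $g(\rW)=L(\mY)$ over
all networks.

\begin{definition}[Data model \cite{QTZ}]\label{def:data}
The inputs satisfy $\mX\mX^\top=\mI$, and $\mY^\star\neq\bm0$ is the output of a
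teacher network $\rW^\star$.
\end{definition}

This model is assumed throughout. It gives $\|\mA\mX\|_F=\|\mA\|_F$ and
$\|\mA\mX\|=\|\mA\|$ for all $\mA$, as well as
$\mY^\star\mX^\top\mX=\mY^\star$. Let $r\le d_1$ be the rank of $\mY^\star$, let
$\sigma$ be its smallest nonzero singular value, and put
$\kappa=\|\mY^\star\|/\sigma$. If $\sigma_{\min}(\mY^\star)$ in \cite{QTZ} is
positive, it equals $\sigma$. If it is zero, the theorem there concerns only an
initialization at an exact solution, and is trivial.

\head{Stiefel manifold}
Let $\St$ be the set of matrices of a given size with orthonormal columns. Its
tangent space at $\mC$ is $\{\mA:\mA^\top\mC+\mC^\top\mA=\bm0\}$. The orthogonal
projection onto this space and the polar retraction are
\[
\calP_{\mC}(\mB)=\mB-\tfrac12\mC(\mB^\top\mC+\mC^\top\mB),
\qquad
\Retr(\mB)=\mB(\mB^\top\mB)^{-1/2}.
\]
We use two facts from \cite[Lemma 1 and the proof of Theorem 1]{li}. For
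$\mC,\mV\in\St$, $\mDel=\mC-\mV$, and $\mA$ tangent at $\mC$,
\begin{align}
\calP_{\mC}(\mDel)&=\mDel-\tfrac12\mC\mDel^\top\mDel, \label{eq:normal}\\
\|\Retr(\mC+\mA)-\mV\|_F&\le\|\mC+\mA-\mV\|_F. \label{eq:retr}
\end{align}
The first holds because $\mDel^\top\mC+\mC^\top\mDel$ and $\mDel^\top\mDel$ both
equal $2\mI-\mV^\top\mC-\mC^\top\mV$. For the second, write $\mC+\mA=\mO\mP$
with $\mO=\Retr(\mC+\mA)$ and $\mP=(\mI+\mA^\top\mA)^{1/2}\succeq\mI$. Since
$\|\mO^\top\mV\|\le1$, we have
$\langle\mO\mP-\mO,\mO-\mV\rangle=\tr\big((\mP-\mI)(\mI-\mO^\top\mV)\big)\ge0$,
which implies \eqref{eq:retr}.

\head{Riemannian gradient descent (RGD)}
At a network $\rW$, let $\calP_1$ be the identity map and let
$\calP_i=\calP_{\mW_i}$ for $i\ge2$. By the chain rule, the Riemannian gradient
has components
\begin{equation}\label{eq:grad}
\mGam_i=\calP_i(\nabla_{\mW_i}g)
=\calP_i\big((\mW_N\cdots\mW_{i+1})^\top\,\nabla L(\mY)\,
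(\mW_{i-1}\cdots\mW_1\mX)^\top\big).
\end{equation}
For parameters $\mu,\gamma>0$, one step of RGD maps $\rW=\rW^{(t)}$ to
\begin{equation}\label{eq:rgd}
\mW_1^{(t+1)}=\mW_1-\mu\gamma\mGam_1,\qquad
\mW_i^{(t+1)}=\Retr(\mW_i-\mu\mGam_i),\quad i\ge2.
\end{equation}
The output of $\rW^{(t)}$ is denoted by $\mY^{(t)}$.

\section{Convergence Analysis}

\head{Distance measure}
Let $\calS$ be the set of all networks with output $\mY^\star$. It is compact,
because $\|\mV_1\|=\|\mY^\star\|$ for every $\rV\in\calS$. Define
\begin{equation}\label{eq:D}
D^2(\rW)=\min_{\rV\in\calS}\Big(\|\mW_1-\mV_1\|_F^2
+\|\mY^\star\|^2\sum_{i=2}^N\|\mW_i-\mV_i\|_F^2\Big).
\end{equation}
The measure $\dist^2(\rW,\rW^\star)$ of \cite{QTZ} is the same minimum taken
over
\[
\calO=\big\{\{\mR_i^\top\mW_i^\star\mR_{i-1}\}_{i\in[N]}:\
\mR_i\text{ orthogonal},\ \mR_0=\mI,\ \mR_N=\mI\big\}\subseteq\calS.
\]
That paper takes the teacher to be identifiable up to these transformations,
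which means $\calS=\calO$. The two measures are then equal. The benefit of
\eqref{eq:D} is that any exact solution gives an upper bound, and the matrices
$\mR_i$ never have to be found.

\begin{lemma}[One rotation suffices]\label{lem:rot}
If $\|\mY^\star\|=1$, then every network satisfies
$D^2(\rW)\le13\,\|\mY-\mY^\star\|_F^2/\sigma^2$.
\end{lemma}

\begin{proof}
Put $e=\|\mY-\mY^\star\|_F$ and $\mU=\mW_N\cdots\mW_2\in\St$. Let the columns of
$\mA$ be an orthonormal basis of $\range(\mY^\star)$. The SVD of
$\mU^\top\mA\in\R^{d_1\times r}$ gives an orthonormal basis $\va_1,\dots,\va_r$
of $\range(\mY^\star)$ and orthonormal vectors
$\vb_1,\dots,\vb_r\in\range(\mU)$ such that $\mU\mU^\top\va_j=c_j\vb_j$ with
$c_j\in[0,1]$. Thus $\vb_j^\top\va_j=c_j$, and the subspaces
$\operatorname{span}\{\va_j,\vb_j\}$ are mutually orthogonal.

Let $\mQ$ be the orthogonal matrix that rotates $\vb_j$ to $\va_j$ within each
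of these subspaces (doing nothing if $c_j=1$) and fixes all vectors orthogonal
to them. A plane rotation by an angle $\theta$ is at squared Frobenius distance
$4(1-\cos\theta)$ from the identity, so
\[
\|\mQ-\mI\|_F^2=4\sum_j(1-c_j)\le4\sum_j(1-c_j^2)
=4\|(\mI-\mU\mU^\top)\mA\|_F^2
\le\frac{4\|(\mI-\mU\mU^\top)\mY^\star\|_F^2}{\sigma^2}
\le\frac{4e^2}{\sigma^2}.
\]
The last two steps use $\mY^\star\mY^{\star\top}\succeq\sigma^2\mA\mA^\top$ and
$(\mI-\mU\mU^\top)\mY=\bm0$.

Set $\mV_N=\mQ\mW_N$, $\mV_1=(\mQ\mU)^\top\mY^\star\mX^\top$, and $\mV_i=\mW_i$
otherwise. Since $\range(\mY^\star)\subseteq\range(\mQ\mU)$, we have
$\mQ\mU\mV_1\mX=\mY^\star$, that is, $\rV\in\calS$. Finally,
$\|\mW_N-\mV_N\|_F\le2e/\sigma$ and, as $\sigma\le1$,
\[
\|\mW_1-\mV_1\|_F=\|\mQ\mY-\mY^\star\|_F
\le e+\|(\mQ-\mI)\mY^\star\|_F\le3e/\sigma. \qedhere
\]
\end{proof}

\head{Main results}
We consider the same class of losses as \cite{QTZ}.

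\begin{definition}[\cite{han,QTZ}]
For $\alpha,\beta>0$, the loss $L$ satisfies $\mathrm{RCG}(\alpha,\beta,\calC)$
if, for all $\mY_1,\mY_2\in\calC$,
\[
\langle\nabla L(\mY_1)-\nabla L(\mY_2),\mY_1-\mY_2\rangle
\ge\alpha\|\mY_1-\mY_2\|_F^2+\beta\|\nabla L(\mY_1)-\nabla L(\mY_2)\|_F^2.
\]
\end{definition}

This condition concerns outputs, whereas RGD moves weights along tangent
directions. The next lemma links the two.

\begin{lemma}[Linearization]\label{lem:ind}
Let $\|\mY^\star\|=1$, let $\rV$ attain the minimum in \eqref{eq:D}, and put
\[
\mDel_i=\mW_i-\mV_i,\qquad
\mZ=\sum_{i=1}^N\mW_N\cdots\mW_{i+1}\,\calP_i(\mDel_i)\,\mW_{i-1}\cdots\mW_1\mX.
\]
Then $\|\mY-\mY^\star\|_F^2\le ND^2(\rW)$ and
$\|\mZ-(\mY-\mY^\star)\|_F\le\frac N2D^2(\rW)$.
\end{lemma}

\begin{proof}
Let $\mZ_k$ be the same sum for the first $k$ layers. Put
$\mB_k=\mV_k\cdots\mV_1\mX$ and $\mE_k=\mW_k\cdots\mW_1\mX-\mB_k$, and note that
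$\|\mB_k\|=\|\mY^\star\|=1$. With $\delta_k=\|\mDel_k\|_F$ and
$s_k=\delta_1+\dots+\delta_k$, we claim that
\[
\|\mE_k\|_F\le s_k,\qquad\|\mZ_k-\mE_k\|_F\le\tfrac12s_k^2.
\]
For $k=1$ this holds because $\mZ_1=\mE_1=\mDel_1\mX$. For $k\ge2$,
\[
\mE_k=\mW_k\mE_{k-1}+\mDel_k\mB_{k-1},\qquad
\mZ_k=\mW_k\mZ_{k-1}+\calP_k(\mDel_k)(\mE_{k-1}+\mB_{k-1}).
\]
The first identity gives $\|\mE_k\|_F\le s_{k-1}+\delta_k$ by induction.
Subtracting it from the second and using \eqref{eq:normal},
\[
\mZ_k-\mE_k=\mW_k(\mZ_{k-1}-\mE_{k-1})+\calP_k(\mDel_k)\mE_{k-1}
-\tfrac12\mW_k\mDel_k^\top\mDel_k\mB_{k-1}.
\]
Its norm is at most
$\frac12s_{k-1}^2+\delta_ks_{k-1}+\frac12\delta_k^2=\frac12s_k^2$, as claimed.
Now take $k=N$ and use $s_N^2\le ND^2(\rW)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $L$ satisfy $\mathrm{RCG}(\alpha,\beta,\calC)$ with $\mY^\star\in\calC$ and
$\nabla L(\mY^\star)=\bm0$. Run \eqref{eq:rgd} with $\gamma=\|\mY^\star\|^2$ and
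$0<\mu\le\frac{\beta}{2N\|\mY^\star\|^2}$. If
$D^2(\rW^{(t)})\le\frac{\alpha\beta\sigma^2}{4N^2}$ and $\mY^{(t)}\in\calC$,
then
\begin{equation}\label{eq:rate}
D^2(\rW^{(t+1)})\le\Big(1-\frac{\alpha\sigma^2\mu}{13}\Big)D^2(\rW^{(t)}).
\end{equation}
In particular, \eqref{eq:rate} holds for all $t\ge0$ if
$D^2(\rW^{(0)})\le\rho\le\frac{\alpha\beta\sigma^2}{4N^2}$ and $\calC$ contains
the output of every network with $D^2(\rW)\le\rho$.
\end{theorem}

\begin{proof}
We may assume $\|\mY^\star\|=\gamma=1$. Indeed, with $\lambda=\|\mY^\star\|$,
divide $\mY^\star$ and all first layers by $\lambda$, replace $L$ by
$\lambda^{-2}L(\lambda\,\cdot)$ and $\calC$ by $\calC/\lambda$, and replace
$(\mu,\gamma)$ by $(\lambda^2\mu,1)$. This preserves the iteration and the
constants $\alpha,\beta$, and it divides $D$ and $\sigma$ by $\lambda$.

Write $\rW=\rW^{(t)}$, $D=D(\rW)$, $\mE=\mY-\mY^\star$ and $\mG=\nabla L(\mY)$.
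If $\mE=\bm0$, then $D=0$ and $\rW$ is a fixed point, so suppose $\mE\ne\bm0$.
The RCG condition gives
\begin{equation}\label{eq:rcg}
\langle\mG,\mE\rangle\ge\alpha\|\mE\|_F^2+\beta\|\mG\|_F^2.
\end{equation}
Hence $x=\|\mG\|_F/\|\mE\|_F$ satisfies $x\ge\alpha+\beta x^2$, which forces
$\alpha\beta\le\frac14$ and so $D\le\frac18$. It follows that
$\|\mW_1\|^2\le(1+D)^2\le2$. With $\rV$, $\mDel_i$ and $\mZ$ as in
Lemma~\ref{lem:ind}, formula \eqref{eq:grad} yields
\[
\sum_i\langle\mGam_i,\mDel_i\rangle=\langle\mG,\mZ\rangle,\qquad
\mu\sum_i\|\mGam_i\|_F^2\le2N\mu\|\mG\|_F^2\le\beta\|\mG\|_F^2,
\]
since each $\calP_i$ is an orthogonal projection. Compare $\rW^{(t+1)}$ with the
same solution $\rV$. By \eqref{eq:retr},
\begin{align*}
D^2(\rW^{(t+1)})
&\le\sum_i\|\mDel_i-\mu\mGam_i\|_F^2
 \le D^2-2\mu\langle\mG,\mZ\rangle+\mu\beta\|\mG\|_F^2\\
&\le D^2-2\mu\alpha\|\mE\|_F^2+\mu\big(ND^2\|\mG\|_F-\beta\|\mG\|_F^2\big)\\
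&\le D^2-\frac{2\mu\alpha\sigma^2}{13}D^2+\frac{\mu N^2D^4}{4\beta}.
\end{align*}
The second line uses Lemma~\ref{lem:ind} and \eqref{eq:rcg}. The third uses
Lemma~\ref{lem:rot} and maximizes the bracket over $\|\mG\|_F$. The last term is
at most $\mu\alpha\sigma^2D^2/16$, which proves \eqref{eq:rate}. The final
assertion follows by induction on $t$.
\end{proof}

To recover the theorem of \cite{QTZ}, put
$\rho_0=\frac{\alpha\beta\sigma^2}{9(2N-1)(N^2-1)}$. That paper works under the
following premises.
\begin{itemize}
\item[(a)] $\nabla L(\mY^\star)=\bm0$. This is invoked in the proof of its
Lemma~2.
\item[(b)] The RCG region $\calC$ contains the output of every network with
$\dist^2(\rW,\rW^\star)\le\rho_0$. The same proof applies the RCG inequality to
each of these outputs. (The explicit radius printed for $\calC$ in \cite{QTZ} is
too small to ensure this; see Section~\ref{sec:ex}.)
\item[(c)] The teacher is identifiable, i.e., $\calS=\calO$. This is asserted
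where $\dist$ is introduced, and it is implied by Lemma~1 of that paper.
\end{itemize}

\begin{corollary}[{\cite[Theorem 1]{QTZ}}]\label{cor:qtz}
Let $L$ satisfy $\mathrm{RCG}(\alpha,\beta,\calC)$, and assume (a)--(c). If
$\dist^2(\rW^{(0)},\rW^\star)\le\rho_0$, $\gamma=\|\mY^\star\|^2$ and
$0<\mu\le\frac{2\beta}{(9N-5)\|\mY^\star\|^2}$, then for all $t\ge0$,
\[
\dist^2(\rW^{(t+1)},\rW^\star)\le
\Big(1-\frac{\alpha\sigma^2\mu}{8(2N-1)}\Big)\dist^2(\rW^{(t)},\rW^\star).
\]
\end{corollary}

\begin{proof}
By (c), $\dist(\cdot,\rW^\star)=D$. For $N\ge2$ we have
$4N^2\le9(2N-1)(N^2-1)$, $\frac2{9N-5}\le\frac1{2N}$ and $13\le8(2N-1)$. Apply
Theorem~\ref{thm:main} with $\rho=\rho_0$.
\end{proof}

By Lemma~\ref{lem:ind} and rescaling,
$\|\mY-\mY^\star\|_F^2\le ND^2(\rW)$. The outputs therefore converge at the same
rate, and in Theorem~\ref{thm:main} it is enough that $\calC$ contain the ball
$\|\mY-\mY^\star\|_F^2\le N\rho$. At the largest learning rate, the factor in
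\eqref{eq:rate} is $1-\alpha\beta/(26N\kappa^2)$. For fixed $\alpha,\beta$,
reducing $D^2$ by a factor $\epsilon$ thus takes $O(N\kappa^2\log(1/\epsilon))$
steps, compared with $O(N^2\kappa^2\log(1/\epsilon))$ in \cite{QTZ}.

The closest earlier work is \cite{QTZ}, together with \cite{QWZ24,QWZ25}. We
keep its weighting of the layers and its plan of expanding a squared distance
and absorbing the remainder by the RCG inequality. Bounding the distance to a
whole solution set by a residual is the error bound method \cite{luo}; it has
been used on the Stiefel manifold \cite{li} and for regularized deep linear
networks \cite{chen}. The vectors $\va_j,\vb_j$ are principal vectors
\cite{bjorck}, and $\mQ$ is the direct rotation of Davis and Kahan \cite{davis}.
What this letter adds is the use of that rotation to repair a network in only
two layers, and the joint induction in Lemma~\ref{lem:ind}.

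\section{Examples}\label{sec:ex}

This section shows that none of (a)--(c) can be removed from
Corollary~\ref{cor:qtz}. In the first two examples all matrices are scalars,
$\mX=\mW_i^\star=1$, and $\alpha=\beta=\frac12$.

\head{Premise (a)}
The loss $L(y)=\frac12(y-2)^2$ satisfies the RCG condition on $\R$. RGD started
at the teacher leaves $\calO$ in its first step.

\head{Premise (b)}
The region printed in \cite[Lemma 2]{QTZ} is the ball around $\mY^\star$ of
squared radius $\rho_0/(8(2N-1)\kappa^2)\le\rho_0/24$. Take a smooth loss that
equals $\frac12(y-1)^2$ when $(y-1)^2\le\rho_0/4$ and is constant when
$(y-1)^2\ge\rho_0/2$. It satisfies the RCG condition on that ball. Yet the
network with $\mW_1=1+\sqrt{\rho_0}$ and all other layers equal to $1$ is a
fixed point with $\dist^2=\rho_0$. For the printed region,
Theorem~\ref{thm:main} still gives the contraction at every iterate in the
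initialization ball whose output lies in that region.

\head{Premise (c)}
Identifiability depends only on the widths and the rank. It holds, for instance,
if $\mY^\star$ has full row rank or if all hidden widths equal $r$. Whenever it
fails, so does the conclusion of Corollary~\ref{cor:qtz}, while
Theorem~\ref{thm:main} remains valid.

\begin{proposition}
If $d_j\in\{r,d_N\}$ for all $j\in[N-1]$, then $\calS=\calO$. Otherwise, $\calS$
contains networks $\rV$ with $\dist(\rV,\rW^\star)$ positive and arbitrarily
small. Under (a), these are fixed points of RGD.
\end{proposition}

\begin{proof}
For $\rV\in\calS$ and $j\in[N]$, put $\mU_j=\mV_N\cdots\mV_{j+1}$, and define
$\mU_j^\star$ from $\rW^\star$ in the same way. The range of $\mU_j$ has
dimension $d_j$ and contains $\range(\mY^\star)$.

In the first case this range is $\range(\mY^\star)$ or $\R^{d_N}$, whatever
$\rV$ is. Hence $\mU_j=\mU_j^\star\mR_j$ with $\mR_j$ orthogonal and
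$\mR_N=\mI$. Then $\mV_j=\mU_j^\top\mU_{j-1}=\mR_j^\top\mW_j^\star\mR_{j-1}$ for
$j\ge2$, and $\mV_1=\mU_1^\top\mY^\star\mX^\top=\mR_1^\top\mW_1^\star$. So
$\rV\in\calO$.

Otherwise $r<d_j<d_N$ for some $j$. Choose a unit vector in
$\range(\mU_j^\star)$ orthogonal to $\range(\mY^\star)$, and a unit vector
orthogonal to $\range(\mU_j^\star)$. Multiply $\mW_N^\star$ on the left by a
rotation through a small nonzero angle in the plane they span. The output stays
$\mY^\star$, but the range of $\mU_j$ changes. That range is constant on the
compact set $\calO$, so the new network is at positive distance from $\calO$.
This distance tends to zero with the angle.
\end{proof}

\section{Conclusion}

Local linear convergence of RGD for ODLNNs follows from one rotation, one
induction and one expansion of a square. Measuring the distance to all exact
solutions removes the layerwise alignment and saves a factor of the depth. It
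also gives a guarantee for widths at which the teacher's weights cannot be
identified. It would be interesting to know whether the tensor analyses in
\cite{QWZ24,QWZ25} can be shortened in a similar way.

\begin{thebibliography}{13}

\bibitem{saxe}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli, ``Exact solutions to the nonlinear
dynamics of learning in deep linear neural networks,'' arXiv:1312.6120, 2013.

\bibitem{cisse}
M.~Cisse, P.~Bojanowski, E.~Grave, Y.~Dauphin, and N.~Usunier, ``Parseval
networks: Improving robustness to adversarial examples,'' in \emph{Proc. ICML},
2017.

\bibitem{arora}
S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu, ``A convergence analysis of gradient
descent for deep linear neural networks,'' in \emph{Proc. ICLR}, 2019.

\bibitem{ablin}
P.~Ablin, ``Deep orthogonal linear networks are shallow,'' arXiv:2011.13831,
2020.

\bibitem{QTZ}
Z.~Qin, X.~Tan, and Z.~Zhu, ``Convergence analysis for learning orthonormal deep
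linear neural networks,'' arXiv:2311.14658, 2023.

\bibitem{han}
R.~Han, R.~Willett, and A.~R. Zhang, ``An optimal statistical and computational
framework for generalized tensor estimation,'' \emph{Ann. Statist.}, vol.~50,
2022.

\bibitem{QWZ24}
Z.~Qin, M.~B. Wakin, and Z.~Zhu, ``Guaranteed nonconvex factorization approach
for tensor train recovery,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.

\bibitem{QWZ25}
Z.~Qin, M.~B. Wakin, and Z.~Zhu, ``A scalable factorization approach for
high-order structured tensor recovery,'' arXiv:2506.16032, 2025.

\bibitem{li}
X.~Li, S.~Chen, Z.~Deng, Q.~Qu, Z.~Zhu, and A.~M.-C. So, ``Weakly convex
optimization over Stiefel manifold using Riemannian subgradient-type methods,''
\emph{SIAM J. Optim.}, vol.~31, 2021; arXiv:1911.05047.

\bibitem{luo}
Z.-Q. Luo and P.~Tseng, ``Error bounds and convergence analysis of feasible
descent methods: A general approach,'' \emph{Ann. Oper. Res.}, vol.~46, 1993.

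\bibitem{chen}
P.~Chen, R.~Jiang, and P.~Wang, ``Error bound analysis for the regularized loss
of deep linear neural networks,'' arXiv:2502.11152, 2025.

\bibitem{bjorck}
\AA.~Bj\"orck and G.~H. Golub, ``Numerical methods for computing angles between
linear subspaces,'' \emph{Math. Comp.}, vol.~27, pp.~579--594, 1973.

\bibitem{davis}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation.
III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp.~1--46, 1970.

\end{thebibliography}

\end{document}
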